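# Expressive GNNs with Stale Histories: A Short Proof via Unique Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the expressiveness theorem for *GNNAutoScale* (Fey et al., 2021), which states that Weisfeiler-Lehman colors can be recovered from suitable GNNs even when they read outdated embeddings. The theorem reduces to one induction on exact embeddings and the triangle inequality. To show that its hypotheses can be met, we write down a single layer that multiplies primes. Unique factorization makes this layer injective, its integer values keep its outputs apart, and it passes no error on to the next layer. No result on multiset functions or GNN expressiveness is imported. The proof covers countable graphs with arbitrarily large finite degrees, and every embedding width.

## 1 Introduction

*Graph Neural Networks* (GNNs) can distinguish the same nodes as the *Weisfeiler-Lehman* (WL) test (Weisfeiler & Lehman, 1968; Xu et al., 2019; Morris et al., 2019). This guarantee assumes that each node receives the current embeddings of its neighbors, which is expensive on large graphs. *GNNAutoScale* (GAS) instead reads stored, possibly outdated embeddings for neighbors outside the mini-batch. Its main theoretical result is that WL expressiveness can survive this substitution (Fey et al., 2021, Theorem 5). We refer to that paper as [F].

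The proof in [F] has two stages. Lemma 4 builds a layer by composing a Voronoi projection with an injective multiset function from the literature, extracting a minimum gap between the outputs, and rescaling. Theorem 5 then imports the correspondence between injective GNNs and WL, matches growing margins to accumulating errors, and decodes with a second Voronoi tessellation.

Here, we shorten both stages and remove both imported results:

**(1) Margins need not be matched to errors across layers.** The gap between embeddings has to absorb an error only once, at the output.

**(2) One formula gives the required layer.** For a function $g$ that labels disjoint balls with distinct odd primes, the layer is a multiple of

$$2^{g(x)}\prod_{y\in M} g(y),$$

where $x$ is the node's own embedding and $M$ holds those of its neighbors.

The first point proves the theorem for *every* network that meets its hypotheses. The second proves that such networks exist, so no work is left inside the hypotheses.

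## 2 Message Passing via Historical Embeddings

**Background.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite or countable graph with finite neighborhoods $\mathcal N(v)$ and feature vectors $x_v$. Embedding spaces are finite-dimensional and carry arbitrary norms. A layer takes an *input* $(x,M)$, consisting of a vector and a finite multiset of vectors, and returns

$$f(x,M)=\mathrm{Update}\Big(x,\ \bigoplus_{y\in M}\mathrm{Message}(y,x)\Big),$$

where $\bigoplus$ is permutation-invariant. We call $x$ and the members of $M$ the *entries* of the input. The *exact* embeddings of a GNN with layers $f^{(1)},\dots,f^{(L)}$ are $h_v^{(0)}=x_v$ and

$$h_v^{(\ell)}=f^{(\ell)}\big(X_v^{(\ell)}\big),\qquad X_v^{(\ell)}=\Big(h_v^{(\ell-1)},\ \{\!\{h_u^{(\ell-1)}:u\in\mathcal N(v)\}\!\}\Big).$$

The WL colors are $c_v^{(0)}=x_v$ and

$$c_v^{(\ell)}=\Big(c_v^{(\ell-1)},\ \{\!\{c_u^{(\ell-1)}:u\in\mathcal N(v)\}\!\}\Big).$$

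We write $\Sigma$ for the set of colors after $L$ rounds.

**Historical Embeddings.** A *run* of GAS consists of a partition of $\mathcal V$ into mini-batches and of stored vectors $\bar h_u^{(\ell)}$. Features are read exactly, so $\tilde h_v^{(0)}=\bar h_v^{(0)}=x_v$. A node $v$ in batch $\mathcal B$ computes

$$\tilde h_v^{(\ell)}=f^{(\ell)}\Big(\tilde h_v^{(\ell-1)},\ \{\!\{\tilde h_u^{(\ell-1)}\}\!\}_{u\in\mathcal N(v)\cap\mathcal B}\ \uplus\ \{\!\{\bar h_u^{(\ell-1)}\}\!\}_{u\in\mathcal N(v)\setminus\mathcal B}\Big).$$

The run has *staleness* at most $\epsilon^{(\ell)}$ in layer $\ell$ if $\|\bar h_u^{(\ell)}-\tilde h_u^{(\ell)}\|\le\epsilon^{(\ell)}$ for all $u$. We assume nothing about how the stored vectors were produced.

## 3 Separation and Expressiveness

Theorem 5 of [F] concerns networks whose layers satisfy the two inequalities of [F, Lemma 4]. For input error $\delta$ and staleness $\epsilon$, these bound the output error by $\delta+\epsilon$, and keep the outputs of distinct exact inputs more than $2(\delta+\epsilon+\lambda)$ apart, where $\lambda>0$ is prescribed in advance.

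Write $\delta^{(\ell)}$ for the value of $\delta+\epsilon$ in layer $\ell$, and set $\delta^{(0)}=0$. In [F], $\delta^{(\ell)}=\sum_{1\le j<\ell}\epsilon^{(j)}$. We need only the following consequences, for $1\le\ell\le L$:

- **(C) Closeness.** If $\|\tilde h_v^{(\ell-1)}-h_v^{(\ell-1)}\|\le\delta^{(\ell-1)}$ for all $v$, then $\|\tilde h_v^{(\ell)}-h_v^{(\ell)}\|\le\delta^{(\ell)}$ for all $v$.
- **(S) Separation.** If $X_v^{(\ell)}\ne X_w^{(\ell)}$, then $\|h_v^{(\ell)}-h_w^{(\ell)}\|>2\delta^{(\ell)}$.

The notation of [F] abbreviates the whole input $X_v^{(\ell)}$ to $h_v^{(\ell-1)}$. Condition (S) spells out what the proof there uses: layers are injective on exact inputs, and distinct exact outputs are far apart. Separating only nodes whose *own* embeddings differ would not suffice. On a three-node path with equal features, the layer $f(x,M)=x$ would qualify although it cannot detect degrees.

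We start with the existence of suitable layers:

**Lemma 1.** *Let $r\ge0$ and $K>0$, and let $P$ be a countable set of vectors with pairwise distances greater than $2r$. There is a layer $f$ with sum aggregation, of any prescribed output width, such that for inputs with entries in $P$:*

*(i) moving each entry by at most $r$ leaves the output unchanged;*

*(ii) distinct inputs have outputs at distance at least $K$.*

Taking $r=\delta+\epsilon$ and $K>2(\delta+\epsilon+\lambda)$ gives [F, Lemma 4], with output error zero. The gap in (ii) comes from the fact that distinct integers differ by at least one. This also repairs a step in [F], where a uniform gap is deduced from injectivity and countability. That deduction is valid for finite sets, but fails for sets such as $\{1/n:n\ge1\}$. If $P$ is finite, our Message and Update functions can moreover be chosen smooth.

Next is the main theorem. Its proof does not use Lemma 1, and it applies to arbitrary layers and aggregations.

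**Theorem 2.** *Let $\delta^{(0)}=0$ and $\delta^{(1)},\dots,\delta^{(L)}\ge0$, and let an $L$-layer GNN with outputs in $\mathbb R^d$ satisfy (S). There is a map $\phi:\mathbb R^d\to\Sigma$ such that, in every run satisfying (C),*

$$\phi\big(\tilde h_v^{(L)}\big)=c_v^{(L)}\qquad\text{for all }v\in\mathcal V.$$

This contains [F, Theorem 5]. It requires neither the slack $\lambda$ nor any relation between the radii of different layers, and the same $\phi$ serves all runs. Informally, (S) forces nearby exact embeddings to have the same color, so an output can take the color of any exact embedding near it.

Stacking the layers of Lemma 1 meets these hypotheses for every staleness bound:

**Corollary 3.** *For every $\epsilon\ge0$ and all radii as in Theorem 2, there is an $L$-layer GNN of any prescribed width that satisfies (S), and for which $\tilde h_v^{(\ell)}=h_v^{(\ell)}$ for all $v$ and $\ell$ in every run of staleness at most $\epsilon$. In particular, these runs satisfy (C), and Theorem 2 recovers their WL colors.*

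Because countable graphs are allowed, $\mathcal G$ may be the disjoint union of all finite graphs over a countable feature set. One network and one decoder then work for all of them.

Finally, [F] remarks that its theory extends to any maximally powerful operator. For continuous operators on a finite graph, this needs only a change of units. Call a layer *continuous* if it is continuous in its entries for each neighborhood size. The *$K$-rescaling* of a GNN has first layer $X\mapsto Kf^{(1)}(X)$ and later layers $X\mapsto Kf^{(\ell)}(X/K)$, where $X/K$ divides each entry by $K$.

**Proposition 4.** *Let $\mathcal G$ be finite, and consider a GNN with continuous layers for which $h_v^{(L)}=h_w^{(L)}$ implies $c_v^{(L)}=c_w^{(L)}$. For every $\epsilon\ge0$ and all sufficiently large $K$, a single map recovers the colors $c_v^{(L)}$ from the outputs of the $K$-rescaling in every run of staleness at most $\epsilon$.*

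All proofs are in Appendix A.

## 4 Related Work

Historical embeddings go back to Chen et al. (2018). The theorem proved here is due to Fey et al. (2021), as is the idea of making a layer constant on disjoint balls around the exact embeddings. Later analyses, such as GraphFM (Yu et al., 2022) and LMC (Shi et al., 2023), address approximation error and convergence. We know of no other proof of the expressiveness theorem.

The induction in Theorem 2 is the familiar argument that injective layers determine WL colors (Xu et al., 2019; Morris et al., 2019), with nearness in place of equality. Encoding by products of primes is Gödel's device. Sums of logarithms of primes were used for color refinement by Kersting et al. (2014) and for multiset functions by Wagstaff et al. (2019). Our contribution is to observe that this encoding supplies the injectivity and the margin needed by GAS at the same time, and that the theorem needs no coupling of margins across layers.

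Other simulations of WL reduce the network size (Aamand et al., 2022), use one-dimensional analytic layers (Bravo et al., 2024), or compute integer colors with continuous functions (Soeteman et al., 2026). These constructions assume that messages are up to date.

## 5 Conclusion and Future Work

The expressiveness theorem for GAS, together with the existence of networks that meet its hypotheses, follows from induction, the triangle inequality and unique factorization. As in [F], the result concerns what a network can represent when the staleness bound is fixed first. Our prime layers produce very large numbers and are not intended for practical use, and rescaling a network during training would also rescale its staleness. Whether gradient descent maintains a useful ratio of margin to staleness is not addressed here.

## References

Aamand, A., Chen, J. Y., Indyk, P., Narayanan, S., Rubinfeld, R., Schiefer, N., Silwal, S., and Wagner, T. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.

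Bravo, C., Kozachinskiy, A., and Rojas, C. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

Chen, J., Zhu, J., and Song, L. Stochastic training of graph convolutional networks with variance reduction. *ICML*, 2018.

[F] Fey, M., Lenssen, J. E., Weichert, F., and Leskovec, J. GNNAutoScale: Scalable and expressive graph neural networks via historical embeddings. *ICML*, 2021. arXiv:2106.05609.

Kersting, K., Mladenov, M., Garnett, R., and Grohe, M. Power iterated color refinement. *AAAI*, 2014.

Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

Shi, Z., Liang, X., and Wang, J. LMC: Fast training of GNNs via subgraph sampling with provable convergence. *ICLR*, 2023.

Soeteman, A., Benedikt, M., Grohe, M., and ten Cate, B. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882, 2026.

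Wagstaff, E., Fuchs, F. B., Engelcke, M., Posner, I., and Osborne, M. On the limitations of representing functions on sets. *ICML*, 2019.

Weisfeiler, B. and Lehman, A. A reduction of a graph to a canonical form and an algebra arising during this reduction. *Nauchno-Technicheskaya Informatsia*, 2(9), 1968.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

Yu, H., et al. GraphFM: Improving large-scale GNN training via feature momentum. *ICML*, 2022.

# Appendix

## A Proofs

**Lemma 1** (a layer that ignores perturbations and separates inputs).

*Proof.* The closed balls of radius $r$ around the points of $P$ are disjoint, and there are countably many. Assign a different odd prime to each. Let $g$ equal that prime on the ball, and $1$ outside all balls. Fix a unit vector $z$ in the output space and set

$$\mathrm{Message}(y,x)=\log g(y),\qquad \mathrm{Update}(x,s)=K\,2^{g(x)}\exp(s)\,z.$$

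With sum aggregation,

$$f(x,M)=K\,n(x,M)\,z,\qquad n(x,M)=2^{g(x)}\prod_{y\in M}g(y).$$

Claim (i) holds because $g$ is constant on each ball. If the entries lie in $P$, the prime factorization of the integer $n(x,M)$ determines the input: the exponent of $2$ identifies $x$, and the odd prime factors list $M$ with multiplicities. Distinct inputs therefore give distinct integers, which proves (ii). ∎

Only the values of $g$ on the balls matter. If there are finitely many balls, bump functions extend these values to a smooth $g\ge1$, which makes Message and Update smooth.

**Theorem 2** (under (S) and (C), the outputs determine the WL colors).

*Proof.* We show by induction on $\ell$ that, for all nodes $v$ and $w$,

$$\|h_v^{(\ell)}-h_w^{(\ell)}\|\le2\delta^{(\ell)}\quad\Longrightarrow\quad c_v^{(\ell)}=c_w^{(\ell)}.\tag{$*$}$$

For $\ell=0$, both sides say that $x_v=x_w$. For $\ell\ge1$, the left side and (S) give $X_v^{(\ell)}=X_w^{(\ell)}$. By induction, equal embeddings in layer $\ell-1$ have equal colors. Replacing each entry of $X_v^{(\ell)}=X_w^{(\ell)}$ by its color thus gives $c_v^{(\ell)}=c_w^{(\ell)}$.

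Set $\phi(y)=c_v^{(L)}$ whenever $\|y-h_v^{(L)}\|\le\delta^{(L)}$, and define $\phi$ arbitrarily elsewhere. By the triangle inequality and $(*)$, the value does not depend on the choice of $v$. Since $\tilde h^{(0)}=h^{(0)}$, applying (C) to the layers in turn gives $\|\tilde h_v^{(L)}-h_v^{(L)}\|\le\delta^{(L)}$. Hence $\phi(\tilde h_v^{(L)})=c_v^{(L)}$. ∎

**Corollary 3** (the hypotheses can be met for every staleness bound).

*Proof.* Fix $K>2\max(\epsilon,\delta^{(1)},\dots,\delta^{(L)})$. Choose the layers successively from Lemma 1, with $P=\{h_v^{(\ell-1)}:v\in\mathcal V\}$, taking $r=0$ for $\ell=1$ and $r=\epsilon$ afterwards. By (ii), each layer satisfies (S), and its distinct exact outputs are more than $2\epsilon$ apart, so the lemma applies to the next layer.

The first layer reads exact features, so $\tilde h^{(1)}=h^{(1)}$. If $\ell\ge2$ and $\tilde h^{(\ell-1)}=h^{(\ell-1)}$, every entry read by layer $\ell$ is within $\epsilon$ of its exact value. Then (i) gives $\tilde h^{(\ell)}=h^{(\ell)}$. ∎

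**Proposition 4** (continuous operators only need rescaling).

*Proof.* Choose $\gamma>0$ such that the finitely many distinct exact outputs $h_v^{(L)}$ of the original network are more than $2\gamma$ apart. For a fixed partition, the outputs of a run are continuous functions of the differences $\bar h_u^{(\ell)}-\tilde h_u^{(\ell)}$, and they are exact when all these differences vanish. There are finitely many partitions. Hence there is an $\eta>0$ such that every run of staleness at most $\eta$ has $\|\tilde h_v^{(L)}-h_v^{(L)}\|\le\gamma$ for all $v$.

Let $K>\epsilon/\eta$, and take a run of the $K$-rescaling with staleness at most $\epsilon$. Dividing its computed and stored embeddings in layers $\ell\ge1$ by $K$ gives a run of the original network with staleness at most $\eta$. So the map that sends $y$ to $c_v^{(L)}$ whenever $\|y/K-h_v^{(L)}\|\le\gamma$ recovers the colors. It is well defined by the choice of $\gamma$ and the hypothesis on the network. ∎

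## B The Approximation Error Bound

None of the proofs above uses the error bound of [F, Theorem 2]. We record that this bound needs a correction. For Message and Update functions with Lipschitz constants $k_1$ and $k_2$, it bounds the output error at $v$ by

$$\sum_{\ell=1}^{L-1}\epsilon^{(\ell)}\big(k_1k_2|\mathcal N(v)|\big)^{L-\ell}.$$

**Counterexample.** Take the path $v-u-w$ with zero scalar features, singleton batches and $L=3$. Use sum aggregation with $\mathrm{Message}(y,x)=y$ and $\mathrm{Update}(x,s)=s$, so that $k_1=k_2=1$ and all exact embeddings vanish. Let $\bar h^{(1)}=1$ at every node and $\bar h^{(2)}=\tilde h^{(2)}$, so that $\epsilon^{(1)}=1$ and $\epsilon^{(2)}=0$. Then $\tilde h_v^{(3)}=\tilde h_u^{(2)}=2$, whereas the stated bound is $1$.

**Corrected Bound.** As in the proof in [F], let messages depend only on the sender and be $k_1$-Lipschitz, and let Update be $k_2$-Lipschitz for the sum of the norms of its two arguments. Assume sum aggregation and degrees at most $\Delta$. Put $a=k_1k_2\Delta$ and $E_\ell=\sup_v\|\tilde h_v^{(\ell)}-h_v^{(\ell)}\|$.

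In layer $\ell+1$, a node's own entry has error at most $E_\ell$, and each neighbor's entry has error at most $E_\ell+\epsilon^{(\ell)}$. Thus $E_1=0$ and $E_{\ell+1}\le(k_2+a)E_\ell+a\,\epsilon^{(\ell)}$. This is the recursion of [F] with $\Delta$ in place of $|\mathcal N(v)|$, and unrolling it gives

$$E_L\le a\sum_{\ell=1}^{L-1}(k_2+a)^{L-1-\ell}\,\epsilon^{(\ell)}.$$
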